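\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\osc}{osc}

\title{Local linear smooth backfitting by direct comparison\\ with the oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform asymptotic expansion of the local linear smooth backfitting estimator, which is the main theorem of Hiabu, Mammen and Meyer (2022). The proof uses the fact that two covariates look independent inside a smoothing window. Together with a normal equation of the oracle estimator, this removes both the bias and the slopes from the backfitting equations, up to the boundary. The only tools are second moment bounds, Taylor's formula and the Arzel\`a--Ascoli theorem. The original statement needs three corrections, which we make and justify by counterexamples.
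\end{abstract}

\section{Introduction}

This paper is about kernel estimation in the additive regression model
\begin{equation}\label{eq:model}
Y_i=m_0+m_1(X_{i1})+\dots+m_d(X_{id})+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $d\ge2$ and the covariates take values in a product $\mathcal X$ of intervals $I_j=[a_j,b_j]$. Local linear smooth backfitting goes back to \citet{MLN99}. They proved that it estimates $m_j$ with the asymptotic bias and variance of an oracle who knows the other components. Finer expansions were obtained in \citet{MP05}, and the boundary bias and the role of the norming are discussed in \citet{MP06}. An expansion that is uniform up to the boundary is due to \citet{JLMP22}. In the form stated by \citet[Proposition~2.1]{KC26}, it covers more bandwidths than we do and has a sharper stochastic remainder. It assumes a joint density bounded away from zero, differentiable marginal densities, a symmetric Lipschitz kernel and more than $5/2$ moments. Theorem~1 of \citet{HMM22}, cited below as HMM, states a uniform expansion for a kernel and bivariate densities that are merely continuous. This theorem is our subject.

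The proofs known to us solve a random system of integral equations. In \citet{MLN99} this is done with alternating projections. HMM invert an empirical operator, correct it near the boundary, and compare its inverse with a population inverse in $L_2$ by a Neumann series. They then pass from $L_2$ to the supremum norm. In addition, a candidate for the bias of all levels and slopes has to be checked against the system. This is their Lemma~5, for which the calculations are omitted.

Our main point is that these steps can be avoided. We subtract the oracle estimator itself, before expanding anything. Inside a window, two covariates are nearly independent under the empirical distribution. Therefore the $j$th smoother sees the local error of the $k$th component only through its local mean. For the oracle this mean is pure noise, by a normal equation, so no bias enters. Moreover a local linear smoother fits a constant with slope zero, so the slopes drop out. What remains is a scalar equation with a fixed continuous kernel, which is handled directly in the supremum norm. The bias is computed only at the end, for a one-dimensional smoother.

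Theorem~1 of HMM is not true as printed, and we prove it with three corrections.
\begin{enumerate}
\item[(i)] The components must be identifiable. This does not follow from the conditions of HMM on bivariate densities, although it is part of what their Lemma~8 asserts.
\item[(ii)] The expansion must contain the norming constant $\nu_j=\int m_j\hat p_j$. This constant occurs in the proof of HMM, as $(\Delta_nm)_j$, but is missing from their statement.
\item[(iii)] The stochastic term must be the local linear smoother of the errors, as in \citet{JLMP22}, and not their Nadaraya--Watson smoother.
\end{enumerate}
Appendix~\ref{app:examples} shows that none of the three can be left out. The rate, the uniformity up to the boundary and the smoothness conditions are those of HMM. The moment condition is weakened from $5/2$ to $2$.

Some ingredients are known. That smooth backfitting reduces to a finite-dimensional problem, as in Lemma~\ref{lem:exist}, is close to \citet{HY19}; see also \citet{Cha22}. The idea of eliminating the slopes was used by \citet{MP06} to construct a modified estimator. Lemma~\ref{lem:stable} is the classical compactness argument for equations of the second kind \citep[Chapter~3]{Kre14}, whose $L_2$ counterpart for sums of subspaces is in \citet[Appendix~A.4]{BKRW93}. The one-dimensional bias calculation is standard \citep{FG96}. All of these steps are proved below.

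The next section defines the estimator. Section~\ref{sec:exist} establishes local independence and existence, and Section~\ref{sec:asymp} states and proves the expansion. The appendices only serve the comparison with the printed statement and are not used in the proof.

\section{Local linear smooth backfitting}\label{sec:def}

Let $\kappa$ be a kernel and let $h>0$ be a bandwidth, common to all coordinates as in Theorem~1 of HMM. For $x\in I_j$ define the following functions of $u\in I_j$:
\[
t_{jx}(u)=\frac{u-x}{h},\qquad
Z_{jx}(u)=\binom{1}{t_{jx}(u)},\qquad
K_{jx}(u)=\frac{\kappa(t_{jx}(u))}{h\,w_j(u)} .
\]
Here $w_j(u)=\int_{(u-b_j)/h}^{(u-a_j)/h}\kappa(t)\dd t$ is the boundary correction, chosen so that
\begin{equation}\label{eq:one}
\int_{I_j}K_{jx}(u)\dd x=1\qquad\text{for all }u\in I_j .
\end{equation}
We write $\Pn$ for the average over $i=1,\dots,n$. Under this symbol, $Y$ and $\varepsilon$ stand for $Y_i$ and $\varepsilon_i$, and a function on $I_j$ is evaluated at $X_{ij}$. For example, the density estimator is
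\[
\hat p_j(x)=\Pn[K_{jx}]=\frac1n\sum_{i=1}^nK_{jx}(X_{ij}),
\]
and it integrates to one. Put $e=(1,0)^\top$.

The local linear smooth backfitting estimator $\hat f=(\hat f_0,\dots,\hat f_d)$ minimizes
\[
S(f)=\Pn\bigg[\int_{\mathcal X}\Big\{Y-f_0-\sum_{j=1}^dZ_{jx_j}^\top f_j(x_j)\Big\}^2\prod_{j=1}^dK_{jx_j}\dd x_1\cdots\mathrm dx_d\bigg]
\]
over $f_0\in\mathbb R$ and square integrable $f_j:I_j\to\mathbb R^2$, subject to
\begin{equation}\label{eq:constr}
\int e^\top f_j(x)\,\hat p_j(x)\dd x=0,\qquad j=1,\dots,d .
\end{equation}
The estimator of $m_j$ is $\hat m_j=e^\top\hat f_j$. The second coordinate of $\hat f_j$ estimates $hm_j'$. Apart from this scaling, the definition is that of HMM.

For a response $W=(W_i)_{i\le n}$, the one-dimensional local linear smoother is
\[
L_j[W](x)=M_j(x)^{-1}\Pn[K_{jx}Z_{jx}W],\qquad M_j(x)=\Pn[K_{jx}Z_{jx}Z_{jx}^\top].
\]
Whenever $M_j(x)$ is invertible, it is the unique minimizer of $\Pn[K_{jx}(W-Z_{jx}^\top\theta)^2]$ over $\theta\in\mathbb R^2$. It reproduces linear functions, and it preserves the local mean:
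\begin{equation}\label{eq:exact}
L_j[Z_{jx}^\top\theta](x)=\theta,\qquad\qquad e^\top M_j(x)L_j[W](x)=\Pn[K_{jx}W].
\end{equation}
In particular $L_j[1]=e$. The oracle estimator is $\tilde f_j=L_j[m_j+\varepsilon]$, with first coordinate $\tilde m_j=e^\top\tilde f_j$.

\section{Local independence and existence of the estimator}\label{sec:exist}

We work under the following conditions.
\begin{enumerate}
\item[(A1)] $\kappa$ is a continuous probability density on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere.
\item[(A2)] The pairs $(Y_i,X_i)$ are i.i.d. For $j\ne k$, the vector $(X_{ij},X_{ik})$ has support $I_j\times I_k$ and a continuous density $p_{jk}$ on this rectangle. The marginal densities $p_j=\int p_{jk}(\cdot,y)\dd y$ are positive on $I_j$.
\item[(A3)] Model \eqref{eq:model} holds with $m_j\in C^2(I_j)$ and $\int m_jp_j=0$. Moreover $\E[\varepsilon_i\mid X_i]=0$, and $\E[\varepsilon_i^2\mid X_i]$ is bounded.
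\item[(A4)] $n^{1/5}h$ converges to a positive constant.
\end{enumerate}
By (A4), $(nh)^{-1/2}$ has the order of $h^2$, and $n^{-1/2}=o(h^2)$. The letter $C$ denotes constants that do not depend on $n$ or on the data. We take $n$ so large that $4h<b_j-a_j$ for all $j$. Then $1/C\le w_j\le1$ and $|w_j'|\le C/h$, and $w_j=1$ on $[a_j+h,b_j-h]$.

We measure the size of $q\in C^1(I_j)$ in the window around $x$ by
\[
|q|_x=\max\big\{|q(u)|+h|q'(u)|:\ u\in I_j,\ |u-x|\le h\big\}.
\]
The dependence between two covariates is described by the continuous function
\[
\rho_{jk}(x,y)=\frac{p_{jk}(x,y)}{p_j(x)p_k(y)} .
\]

\begin{lemma}\label{lem:local}
Suppose that (A1), (A2) and (A4) hold, and let $j\ne k$. Then
\begin{align}
\Pn[K_{jx}q]&=p_j(x)\int K_{jx}(u)q(u)\dd u+o_P(1),\label{eq:lln}\\
\Pn[K_{jx}q\,K_{ky}r]&=\rho_{jk}(x,y)\,\Pn[K_{jx}q]\,\Pn[K_{ky}r]+o_P(1),\label{eq:indep}
\end{align}
uniformly in $x\in I_j$, $y\in I_k$ and in $q\in C^1(I_j)$, $r\in C^1(I_k)$ with $|q|_x\le1$ and $|r|_y\le1$.
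\end{lemma}

Because of the uniformity, $q$ and $r$ may depend on the data.

\begin{proof}
Cut $I_j$ and $I_k$ into $\lceil n^{2/9}\rceil$ equal pieces each. The cells $Q$ of the resulting grid have sides of length $o(h)$. Their area $|Q|$ has order $n^{-4/9}$, so $n^{-1/2}=o(|Q|)$. Let $P(Q)$ be the probability and $P_n(Q)$ the relative frequency of $(X_{ij},X_{ik})\in Q$. Then
\[
\E\max_Q\{P_n(Q)-P(Q)\}^2\le\sum_Q\frac{P(Q)}n=\frac1n .
\]
Hence the histogram $H$, which equals $P_n(Q)/|Q|$ on $Q$, satisfies $\sup|H-p_{jk}|=o_P(1)$.

In the window around $x$, the function $q/w_j$ is bounded by $C$ and its derivative by $C/h$. The same holds for $r/w_k$ around $y$. The kernel is uniformly continuous and vanishes outside $(-1,1)$. Therefore
\[
\varphi(u,u')=K_{jx}(u)q(u)\,K_{ky}(u')r(u')
\]
is $O(h^{-2})$, varies by $o(h^{-2})$ within each cell, and vanishes outside the square of side $2h$ centred at $(x,y)$. These bounds are uniform in $x,y,q,r$. The cells that meet the square have total area $O(h^2)$, so
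\[
\Pn[\varphi]=\iint\varphi H+o_P(1)=p_{jk}(x,y)\int K_{jx}q\int K_{ky}r+o_P(1).
\]
The same computation with intervals in place of cells gives \eqref{eq:lln}. Applying \eqref{eq:lln} to the last two integrals gives \eqref{eq:indep}.
\end{proof}

Define $b_{j,l}(x)=\int K_{jx}(u)t_{jx}(u)^l\dd u$, and let $B_j(x)$ be the matrix $(b_{j,l+l'}(x))_{l,l'=0,1}$. By \eqref{eq:lln}, uniformly in $x$,
\begin{equation}\label{eq:moments}
\Pn[K_{jx}t_{jx}^l]=p_j(x)b_{j,l}(x)+o_P(1)\quad(0\le l\le3),\qquad M_j=p_jB_j+o_P(1).
\end{equation}
The $b_{j,l}$ are bounded. Since $w_j\le1$ and at least one half of each window lies in $I_j$, the matrix $B_j(x)$ dominates the integral of $\kappa(t)(1,t)^\top(1,t)$ over $[0,1]$ or over $[-1,0]$. Both integrals are positive definite. So, for a suitable constant $C_0$, the event
\[
\mathcal E=\big\{\text{the eigenvalues of }M_j(x)\text{ lie in }[1/C_0,C_0]\text{ for all }j\text{ and }x\big\}
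\]
has probability tending to one. It depends only on the covariates. On $\mathcal E$ we have $1/C_0\le\hat p_j\le C_0$, and every $L_j[W]$ is continuous. Finally, $b_{j,0}=1$ on $[a_j+2h,b_j-2h]$, so \eqref{eq:moments} yields
\begin{equation}\label{eq:phat}
\int|\hat p_j-p_j|=o_P(1).
\end{equation}

\begin{lemma}\label{lem:exist}
On $\mathcal E$ the criterion $S$ attains its minimum, and the constraint \eqref{eq:constr} does not change the minimal value. Every minimizer $f$, after modification on a null set, is continuous and satisfies
\begin{equation}\label{eq:back}
f_j=L_j\Big[Y-f_0-\sum_{k\ne j}\int K_{ky}Z_{ky}^\top f_k(y)\dd y\Big],\qquad j=1,\dots,d .
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the response inside the brackets in \eqref{eq:back}. Expand the square in $S$ and integrate out the variables $x_k$, $k\ne j$, using \eqref{eq:one}. This gives
\[
S(f)=\int\Pn\big[K_{jx}\{W-Z_{jx}^\top f_j(x)\}^2\big]\dd x+\text{terms free of }f_j .
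\]
Thus replacing $f_j$ by $L_j[W]$ strictly lowers $S$, unless the two agree almost everywhere. This proves \eqref{eq:back}. Doing the replacement once for each $j$ moves any $f$ into the finite-dimensional space $\mathbb R\times\prod_jL_j[\mathbb R^n]$ without increasing $S$. On this space $S$ is a nonnegative quadratic polynomial, so it attains its minimum. Finally, $S$ is unchanged when $(f_0,f_j)$ is replaced by $(f_0-c,f_j+ce)$, and such shifts achieve \eqref{eq:constr}.
\end{proof}

We always take the continuous version of a minimizer. Uniqueness will be a by-product of the error bound in the next section.

\section{Asymptotic expansion of the estimator}\label{sec:asymp}

We need the components to be identifiable. In the language of \citet{BHT89}, there must be no concurvity.
\begin{enumerate}
\item[(A5)] If $g_j\in C(I_j)$ and $g_1(X_{i1})+\dots+g_d(X_{id})=0$ almost surely, then every $g_j$ is constant.
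\end{enumerate}
This holds, for example, whenever the support of $X_i$ is all of $\mathcal X$, because the sum then vanishes identically.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A5) hold. With probability tending to one the estimator exists and is unique, and
\[
\max_{1\le j\le d}\ \sup_{a_j\le x\le b_j}\bigg|\hat m_j(x)-\{m_j(x)-\nu_j\}-\Big\{\beta_j(x)-\int\beta_jp_j\Big\}-v_j(x)\bigg|=o_P(h^2)=o_P(n^{-2/5}).
\]
Here $\nu_j=\int m_j\hat p_j$. The stochastic term $v_j(x)=e^\top L_j[\varepsilon](x)$ is $O_P((nh)^{-1/2})$ at each $x$, and the bias term is
\[
\beta_j(x)=\frac12h^2m_j''(x)\,\frac{b_{j,2}(x)^2-b_{j,1}(x)b_{j,3}(x)}{b_{j,0}(x)b_{j,2}(x)-b_{j,1}(x)^2}=O(h^2).
\]
\end{theorem}

Note that $m_j-\nu_j$ is the true component under the norming \eqref{eq:constr} that is imposed on the estimator. HMM deduce equivalence with the oracle from their expansion (their Corollary~1). We prove the equivalence first.

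\begin{proposition}\label{prop:oracle}
Suppose that (A1)--(A5) hold, and put $c_j=\int\tilde m_j\hat p_j$. With probability tending to one the estimator exists and is unique, and
\[
\max_{1\le j\le d}\ \sup_{x\in I_j}\big|\hat f_j(x)-\{\tilde f_j(x)-c_je\}\big|=o_P(h^2).
\]
\end{proposition}

The stochastic term printed in HMM is $\bar v_j(x)=\Pn[\kappa(t_{jx})\varepsilon]/\Pn[\kappa(t_{jx})]$. The next statement, proved in Appendix~\ref{app:cor}, says when it may be used.

\begin{corollary}\label{cor:interior}
Suppose that (A1)--(A5) hold and that $\int t\kappa(t)\dd t=0$. Then
\[
\hat m_j(x)=m_j(x)-\nu_j+\frac{h^2}2\Big\{m_j''(x)-\int m_j''p_j\Big\}\int t^2\kappa(t)\dd t+v_j(x)+o_P(h^2)
\]
uniformly on $J=[a_j+2h,b_j-2h]$. One may replace $v_j$ by $\bar v_j$ along any deterministic sequence of points of $J$. If $p_j$ is Lipschitz and $\kappa$ has bounded variation, one may do so uniformly on $J$.
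\end{corollary}

The proof of the theorem uses two more lemmas. The first concerns the errors. Put $\xi_j(x)=\Pn[K_{jx}\varepsilon]$.

\begin{lemma}\label{lem:noise}
Suppose that (A1)--(A4) hold. Then $L_j[\varepsilon](x_n)=O_P(h^2)$ for every deterministic sequence $x_n\in I_j$. Moreover, for $k\ne j$,
\[
\int|L_j[\varepsilon]|=O_P(h^2),\qquad
\int v_j\hat p_j=o_P(h^2),\qquad
\sup_{x\in I_j}\Big|\int\rho_{jk}(x,y)\xi_k(y)\dd y\Big|=o_P(h^2).
\]
\end{lemma}

\begin{proof}
Condition on covariates for which $\mathcal E$ occurs. Consider a function
\[
V(x)=\frac1n\sum_{i=1}^n\alpha_i(x)K_{jx}(X_{ij})\varepsilon_i,
\]
where the weights depend only on the covariates and $|\alpha_i|\le C$. The errors are conditionally independent and centred, with bounded variances. So $K_{jx}\le C/h$, $\hat p_j\le C_0$ and \eqref{eq:one} give
\[
\E V(x)^2\le\frac Cn\Pn[K_{jx}^2]\le\frac C{nh},\qquad\qquad \E\Big(\int V\Big)^2\le\frac Cn .
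\]
Hence $V(x_n)$ and $\int|V|$ are $O_P(h^2)$, and $\int V=o_P(h^2)$. The coordinates of $L_j[\varepsilon]$ and the function $v_j\hat p_j$ are of this form, which proves all claims but the last.

The functions $\xi_k$ and $\rho_{jk}(x,\cdot)\xi_k$, for fixed $x$, are of this form on $I_k$. Given $\eta>0$, uniform continuity provides finitely many points $x'$ such that every $\rho_{jk}(x,\cdot)$ is uniformly within $\eta$ of some $\rho_{jk}(x',\cdot)$. The supremum is therefore at most $o_P(h^2)+\eta\int|\xi_k|$. Since $\int|\xi_k|=O_P(h^2)$ and $\eta$ is arbitrary, it is $o_P(h^2)$.
\end{proof}

The second lemma involves neither $n$ nor $h$. Write $\osc(\phi)=\max\phi-\min\phi$. For $g=(g_1,\dots,g_d)$ with $g_j\in C(I_j)$, let
\[
A_jg(x)=g_j(x)+\sum_{k\ne j}\int\rho_{jk}(x,y)g_k(y)p_k(y)\dd y=\E\Big[\sum_{k=1}^dg_k(X_{ik})\,\Big|\,X_{ij}=x\Big].
\]

\begin{lemma}\label{lem:stable}
Suppose that (A2) and (A5) hold. Then $\max_j\osc(g_j)\le C\max_j\osc(A_jg)$ for all such $g$.
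\end{lemma}

\begin{proof}
Otherwise there is a sequence $g^{(s)}$ with $\max_j\osc(g_j^{(s)})=1$ and $\osc(A_jg^{(s)})\to0$ for all $j$. Subtracting constants, we may assume that $\int g_j^{(s)}p_j=0$ for all $j$. Then $|g_j^{(s)}|\le1$. Also $A_jg^{(s)}$ has mean zero under $p_j$, so it tends to zero uniformly.

The integrals in $A_jg^{(s)}$ are bounded and equicontinuous in $x$. By the Arzel\`a--Ascoli theorem they converge uniformly along a subsequence, and hence so do the $g_j^{(s)}$. The limit $g$ is continuous, with $\max_j\osc(g_j)=1$ and $A_jg=0$ for all $j$. But then
\[
\E\Big\{\sum_jg_j(X_{ij})\Big\}^2=\sum_j\E\big[g_j(X_{ij})\,A_jg(X_{ij})\big]=0,
\]
which contradicts (A5).
\end{proof}

We can now compare the estimator with the oracle.

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
We work on $\mathcal E$. Let $\hat f$ be any minimizer that satisfies \eqref{eq:constr}; one exists by Lemma~\ref{lem:exist}. Then $f_0=\hat f_0-\sum_jc_j$ and $f_j=\hat f_j+c_je$ also minimize $S$. Put
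\[
\delta_j=f_j-\tilde f_j=\binom{g_j}{s_j},\qquad D=\max_j\sup_x|\delta_j(x)|<\infty .
\]
By the choice of $c_j$ we have $\int g_j\hat p_j=0$. We write $\approx$ for equality up to an error that is bounded uniformly by $\eta_n(D+h^2)$, where $\eta_n=o_P(1)$ does not depend on the choice of $\hat f$. The aim is to show that $D\approx0$.

\medskip\noindent\emph{The local error.} The error of the line fitted to $m_k$ at $y$ is the function
\[
r_{ky}=Z_{ky}^\top f_k(y)-m_k
\]
on $I_k$. By \eqref{eq:exact}, the oracle satisfies $e^\top M_k(y)\tilde f_k(y)=\Pn[K_{ky}m_k]+\xi_k(y)$. So $m_k$ cancels exactly from the local mean of the error:
\begin{equation}\label{eq:mean}
\Pn[K_{ky}r_{ky}]=e^\top M_k(y)\delta_k(y)+\xi_k(y).
\end{equation}
For the size of the error a crude bound is enough. The Taylor remainder
\[
\tau_{ky}(u)=m_k(u)-m_k(y)-m_k'(y)(u-y)
\]
satisfies $|\tau_{ky}|_y\le Ch^2$, and hence $|L_k[\tau_{ky}](y)|\le Ch^2$. Since $L_k$ reproduces linear functions,
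\[
r_{ky}=Z_{ky}^\top\big\{\delta_k(y)+L_k[\varepsilon](y)+L_k[\tau_{ky}](y)\big\}-\tau_{ky}.
\]
With Lemma~\ref{lem:noise} we obtain
\begin{equation}\label{eq:size}
\int|r_{ky}|_y\dd y\le C\Big(D+h^2+\int|L_k[\varepsilon]|\Big)\le O_P(1)\,(D+h^2).
\end{equation}

\medskip\noindent\emph{The equation for the difference.} Subtract $\tilde f_j=L_j[m_j+\varepsilon]$ from \eqref{eq:back}. By \eqref{eq:model}, \eqref{eq:one} and $L_j[1]=e$,
\begin{equation}\label{eq:diff}
\delta_j(x)=(m_0-f_0)\,e-\sum_{k\ne j}\int L_j[K_{ky}r_{ky}](x)\dd y .
\end{equation}
Apply \eqref{eq:indep} with $q$ equal to each entry of $Z_{jx}$, and multiply by $M_j(x)^{-1}$. Because $M_j(x)^{-1}\Pn[K_{jx}Z_{jx}]=L_j[1](x)=e$, we get, uniformly in $x$, $y$ and $r$,
\[
L_j[K_{ky}r](x)=\rho_{jk}(x,y)\,\Pn[K_{ky}r]\;e+o_P(1)\,|r|_y .
\]
Insert this into \eqref{eq:diff}. The remainder is $\approx0$ by \eqref{eq:size}. In the main term use \eqref{eq:mean}; the contribution of $\xi_k$ is $\approx0$ by Lemma~\ref{lem:noise}. What is left is
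\begin{equation}\label{eq:reduced}
\delta_j(x)\approx\Big\{m_0-f_0-\sum_{k\ne j}\int\rho_{jk}(x,y)\,e^\top M_k(y)\delta_k(y)\dd y\Big\}\,e .
\end{equation}

\medskip\noindent\emph{The two coordinates.} The second coordinate of \eqref{eq:reduced} says that $s_j\approx0$ for all $j$. Therefore $e^\top M_k\delta_k\approx\hat p_kg_k$, and by \eqref{eq:phat} we may replace $\hat p_k$ by $p_k$ under the integral. The first coordinate of \eqref{eq:reduced} now reads
\[
A_jg\approx m_0-f_0 .
\]
The right-hand side is constant, so Lemma~\ref{lem:stable} gives $\osc(g_j)\approx0$. Since $\int g_j\hat p_j=0$, we have $\sup|g_j|\le\osc(g_j)$. Altogether $D\le\eta_n(D+h^2)$. On $\mathcal E\cap\{\eta_n\le1/2\}$ this means $D\le2\eta_nh^2$, as claimed.

The minimizers that satisfy \eqref{eq:constr} form an affine space, and the bound holds for each of them. A bounded affine space is a point. So $\hat f_1,\dots,\hat f_d$ are unique on the same event. They determine $\hat f_0$, because $S$ is strictly convex in $f_0$.
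\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to expand the oracle. By \eqref{eq:exact},
\[
\tilde m_j(x)=m_j(x)+e^\top L_j[\tau_{jx}](x)+v_j(x).
\]
As $m_j''$ is uniformly continuous, $\tau_{jx}=\frac12h^2m_j''(x)t_{jx}^2+o(h^2)$ in the window around $x$, uniformly in $x$. Hence \eqref{eq:moments} gives, uniformly in $x$,
\[
e^\top L_j[\tau_{jx}](x)=\frac12h^2m_j''(x)\,e^\top B_j(x)^{-1}\binom{b_{j,2}(x)}{b_{j,3}(x)}+o_P(h^2)=\beta_j(x)+o_P(h^2).
\]
Here $\beta_j=O(h^2)$ uniformly, because $B_j^{-1}$ is bounded. Integrating against $\hat p_j$ and using \eqref{eq:phat} and Lemma~\ref{lem:noise}, we find $c_j=\nu_j+\int\beta_jp_j+o_P(h^2)$. The expansion now follows from Proposition~\ref{prop:oracle}, and the order of $v_j(x)$ from Lemma~\ref{lem:noise}.
\end{proof}

\appendix

\section{Proof of Corollary~\ref{cor:interior}}\label{app:cor}

For $x\in J$ we have $w_j=1$ in the window around $x$, so $b_{j,l}(x)=\int t^l\kappa(t)\dd t$. The set $I_j\setminus J$ contributes $O(h^3)$ to $\int\beta_jp_j$. This gives the first claim.

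On $J$ we also have $\bar v_j=\xi_j/\hat p_j$. Let $v_j^{(1)}$ be the second coordinate of $L_j[\varepsilon]$. The second identity in \eqref{eq:exact} gives
\begin{equation}\label{eq:NW}
\bar v_j(x)-v_j(x)=\frac{\Pn[K_{jx}t_{jx}]}{\hat p_j(x)}\;v_j^{(1)}(x),\qquad x\in J .
\end{equation}
The first factor is $o_P(1)$ uniformly, by \eqref{eq:moments}. The second is $O_P(h^2)$ along deterministic sequences, by Lemma~\ref{lem:noise}. This gives the second claim.

For the last claim we use two classical bounds. The empirical distribution function of the $X_{ij}$ is uniformly within $O_P(n^{-1/2})$ of the true one. Also
\[
\sup_u\Big|\frac1n\sum_{i=1}^n\varepsilon_i1\{X_{ij}\le u\}\Big|=O_P(n^{-1/2}),
\]
by Kolmogorov's maximal inequality, applied conditionally after sorting the $X_{ij}$. Integrate both bounds by parts against $\kappa(t)$ and $t\kappa(t)$, which have bounded variation. This shows that $v_j^{(1)}(x)$ and $\Pn[K_{jx}t_{jx}]-\E\Pn[K_{jx}t_{jx}]$ are $O_P(n^{-1/2}h^{-1})$ uniformly on $J$. The expectation equals $\int t\kappa(t)p_j(x+ht)\dd t=O(h)$, and $n^{-1/2}h^{-1}=o(h)$. So \eqref{eq:NW} is $O_P(n^{-1/2})=o_P(h^2)$ uniformly on $J$.\qed

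\section{Counterexamples to the uncorrected statement}\label{app:examples}

Theorem~1 of HMM is the expansion of our Theorem~\ref{thm:main} without (A5), without $\nu_j$, and with $\bar v_j$ in place of $v_j$. Each example below satisfies assumptions (A1)--(A4) of HMM. We take $h=n^{-1/5}$, a symmetric kernel, and standard normal errors that are independent of the covariates.

\begin{example}[Identifiability cannot be dropped]
Let $d=4$, and let $X_i$ be uniform on $\{x\in(-1,1)^4:x_1+x_2+x_3+x_4=0\}$. Then $p_{jk}(x,y)$ is proportional to $2-|x+y|$ and $p_j(x)$ to $3-x^2$, so (A2) holds. The model with $m_j=0$ for all $j$ and the model with $m_j(x)=x$ for all $j$ generate the same data. No estimator is consistent in both, even up to additive constants.
\end{example}

\begin{example}[The constant $\nu_j$ cannot be dropped]
Let the covariates be independent with density $p_j(x)=\frac38(1+x^2)$ on $[-1,1]$. Choose a smooth $m_j$ with compact support in $(-1,1)$ such that $\int m_jp_j=0$ and $\int m_j\ne0$. For small $h$ we have $\E\hat p_j=p_j+\frac38h^2\int t^2\kappa(t)\dd t$ on the support of $m_j$. Since $\nu_j$ is an average of bounded i.i.d.\ variables,
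\[
\nu_j=\frac38h^2\int t^2\kappa(t)\dd t\int m_j+O_P(n^{-1/2}),
\]
which is not $o_P(h^2)$.
\end{example}

\begin{example}[The term $\bar v_j$ fails at the boundary]
Let $X_i$ be uniform on $[0,1]^d$ and let all $m_j$ vanish. Write $t_i=X_{ij}/h$, $F(t)=\int_{-1}^t\kappa$ and $\mu_l=b_{j,l}(0)=\int_0^1t^l\kappa(t)/F(t)\dd t$. By \eqref{eq:moments} and the law of large numbers,
\[
v_j(0)-\bar v_j(0)=\frac1{nh}\sum_{i=1}^n\kappa(t_i)\{\psi(t_i)+o_P(1)\}\varepsilon_i,\qquad
\psi(t)=\frac{\mu_2-\mu_1t}{(\mu_0\mu_2-\mu_1^2)F(t)}-2 .
\]
The $o_P(1)$ term is uniform in $i$ and depends only on the covariates. The function $\psi$ does not vanish identically on $(0,1)$, because $\mu_2-\mu_1t$ decreases while $F$ increases. Given the covariates, the difference is therefore normal with variance $(nh)^{-1}\{\int_0^1\kappa^2\psi^2+o_P(1)\}$. It is not $o_P(h^2)$.
\end{example}

\begin{example}[For rough densities $\bar v_j$ also fails uniformly in the interior]
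Put $\phi(\lambda)=\int t\kappa(t)\sin(\lambda t)\dd t$. Then $\phi(1)>0$, and $\phi(\lambda)\to0$ as $\lambda\to0$ or $\lambda\to\infty$. Choose sample sizes $n_s$, with bandwidths $h_s$, that grow so fast that $\log n_s\ge32^s$ and $|\phi(h_s/h_r)|\le4^{-s}\phi(1)$ for all $r\ne s$. Let the covariates be independent with the continuous positive density
\[
p_j(u)=\gamma\Big\{1+\sum_{r\ge1}4^{-r}\sin(u/h_r)\Big\},\qquad u\in[0,1],
\]
where $\gamma$ is a normalizing constant. Take $n=n_s$ and consider the set $G=J\cap2\pi h\mathbb Z$, whose size has order $1/h$. For $x\in G$,
\[
\E\Pn[K_{jx}t_{jx}]=\gamma\sum_{r\ge1}4^{-r}\cos(x/h_r)\,\phi(h_s/h_r)\ge\tfrac23\gamma\phi(1)\,4^{-s}.
\]
Summing variances over $G$ shows that the largest deviation from this mean is $O_P((nh^2)^{-1/2})=o_P(4^{-s})$.

The windows around the points of $G$ are disjoint. So, given the covariates, the $v_j^{(1)}(x)$, $x\in G$, are independent centred normal variables. Each is a sum $\sum_i\alpha_i\varepsilon_i$ over its window, with $\sum_i\alpha_it_{jx}(X_{ij})=1$ by \eqref{eq:exact}. With probability tending to one every window holds at most $Cnh$ observations, by the histogram bound in the proof of Lemma~\ref{lem:local}. The Cauchy--Schwarz inequality then bounds each variance from below by $1/(Cnh)$. Hence, for some $c>0$ and with probability tending to one, \eqref{eq:NW} gives
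\[
\max_{x\in G}|\bar v_j(x)-v_j(x)|\ge c\,4^{-s}h^2\sqrt{\log n_s}\ge c\,2^{s/2}h^2 .
\]
Thus the last claim of Corollary~\ref{cor:interior} needs more than continuity of $p_j$.
\end{example}

\end{document}
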